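\documentclass[10pt]{IEEEtran}
\usepackage{amsmath}
\newcommand{\qed}{\fbox{}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Ben}{\mathcal{B}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On a Short Proof of the Covariance Formula \\ for the Bernoulli Matrix Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of Wadayama's formula for the covariance
of the weight distribution of the {\em Bernoulli ensemble}, in which the entries
of a binary parity check matrix are independent and equal to 1 with probability
$p \le 1/2$. The proof rests on one observation: a parity check rejects the sum
of two words if and only if it accepts exactly one of them. This yields both the
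mean and the covariance, with no case distinction and no character sum. The
variance of the undetected error probability on a binary symmetric channel
follows. The same proof shows that the average weight distribution determines
the covariance whenever the rows are i.i.d.\ with a distribution invariant under
permutations of the coordinates.
\end{abstract}

\section{Introduction}

An average over an {\em ensemble} of parity check matrices can often be computed
when the performance of an individual matrix cannot. To judge how well such an
average describes a randomly chosen matrix, we also need a variance. Many
quantities of interest, the undetected error probability among them, are linear
in the weight distribution. Their variances are therefore determined by the
{\em covariance of the weight distribution}.

Average weight distributions of sparse ensembles were obtained by Gallager
\cite{Gal63} and by Litsyn and Shevelev \cite{LS02}. Second moments for regular
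LDPC (low-density parity-check) ensembles are due to Barak and Burshtein
\cite{BB05} and Rathi \cite{Rat06}. For the Bernoulli ensemble, Wadayama
\cite[Theorem 2]{Wad07} found an exact covariance formula and deduced from it
the variance of the undetected error probability.

The main task in proving that formula is to find the probability that two given
words satisfy the same random check. In \cite{Wad07}, the coordinates are divided
into four regions, the parity of the check is followed region by region, and
overlapping, disjoint, nested and equal supports are examined in turn. The proof
for uniformly distributed matrices in \cite{Wad08} has the same structure. The
other standard approach to such probabilities uses characters. Yang
\cite{Yang11} developed it into a MacWilliams identity for second-order weight
distributions, and Mandr\`a, Cosentino Lagomarsino and Bassetti
\cite[Appendix A]{MCB10} used it for the moments of the number of codewords in
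a related ensemble.

A simpler reduction is familiar from hashing with sparse parity constraints
\cite{BG19}\cite{MA20}. There, each check has a uniformly random right-hand
side, so the probability for two words reduces at once to a probability for
their sum. In a linear code the right-hand side is zero, and that argument does
not apply as it stands.

In this paper, the covariance formula is proved for all parameters by a
reduction of the same kind. We use the elementary formula for the probability
that exactly one of two events occurs. Read in one direction, it gives the
probability for one word (Lemma \ref{parity}). Read in the other, it gives the
probability for two words, and only a count of pairs remains
(Theorem \ref{covariance}). The covariance formula is Wadayama's and the two
lemmas below are classical; the contribution is the derivation. For
completeness, we also record the error exponent theorem of \cite{Wad07} under
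explicit uniformity and continuity assumptions. It is not used in the proof of
the covariance formula.

\section{Average undetected error probability}

\subsection{Notation}

We mostly keep the notation of \cite{Wad07}. Words are row vectors over the
binary field $F_2$, their sum is written $\ve x \oplus \ve y$, and $w(\ve x)$ is
the Hamming weight. We write $[a,b]$ for $\{a,a+1,\ldots,b\}$ and $I[\cdot]$ for
the indicator of an event. The convention $0^0 = 1$ is in force.

Let $H$ be a random binary $m \times n$ matrix, where $m,n \ge 1$. The
{\em weight distribution} of its code is
\begin{equation} \label{weightdist}
A_w \defeq \sum_{\ve x:\, w(\ve x) = w} I[H \ve x^t = \ve 0], \quad w \in [0,n].
\end{equation}
On a binary symmetric channel with crossover probability $0 < \epsilon < 1/2$,
the {\em undetected error probability} is
\begin{equation} \label{pu}
P_U \defeq \sum_{w=1}^n A_w \epsilon^w (1-\epsilon)^{n-w}.
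\end{equation}

\subsection{A single parity check}

We say that a row $\ve h$ {\em accepts} $\ve x$ if $\ve h \ve x^t = 0$, and that
it {\em rejects} $\ve x$ otherwise. For a random row, let $q(\ve x)$ be the
probability that it accepts $\ve x$, and let $q(\ve x, \ve y)$ be the
probability that it accepts both $\ve x$ and $\ve y$.

\begin{lemma} \label{exactlyone}
For any distribution of the row and any $\ve x, \ve y \in F_2^n$,
\begin{equation} \label{key}
1 - q(\ve x \oplus \ve y) = q(\ve x) + q(\ve y) - 2 q(\ve x, \ve y).
\end{equation}
(Proof)
Since $\ve h (\ve x \oplus \ve y)^t = \ve h \ve x^t \oplus \ve h \ve y^t$, each
side is the probability that $\ve h$ accepts exactly one of $\ve x$ and $\ve y$.
\hfill\qed
\end{lemma}

\subsection{Bernoulli ensemble}

Let $k$ be a real number with $0 < k \le n/2$. In the {\em Bernoulli ensemble}
$\Ben_{m,n,k}$, the entries of $H$ are independent, and each equals 1 with
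probability $p \defeq k/n$. We put $z \defeq 1 - 2p$, so that $0 \le z < 1$.

The next lemma is Gallager's \cite{Gal63}. The usual induction step for it is a
special case of (\ref{key}).

\begin{lemma} \label{parity}
In $\Ben_{m,n,k}$, a row accepts a given word of weight $w$ with probability
\begin{equation} \label{qw}
q_w = \frac{1 + z^w}{2}.
\end{equation}
(Proof)
Let $\ve y$ have a single 1, at a position where $\ve x$ is 0. Then
$q(\ve y) = 1-p$ and, by independence, $q(\ve x, \ve y) = (1-p) q(\ve x)$.
Thus (\ref{key}) becomes
\[
q(\ve x \oplus \ve y) - \tfrac 1 2 = z \left( q(\ve x) - \tfrac 1 2 \right).
\]
Induction on the weight, starting from $q(\ve 0) = 1$, gives (\ref{qw}).
\hfill\qed
\end{lemma}

As the rows are independent, a word of weight $w$ is a codeword with probability
$q_w^m$. Hence
\begin{equation} \label{mean}
E[A_w] = \binom{n}{w} q_w^m,
\end{equation}
and $E[P_U]$ is obtained by inserting (\ref{mean}) into (\ref{pu}).

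\subsection{Error exponent}

The following is \cite[Theorem 1]{Wad07}, with assumptions added that justify
the passage to the limit. We claim no simplification for it.

\begin{theorem} \label{exponent}
Consider a sequence of ensembles indexed by the length $n$. Assume that
$E[A_w] = 2^{n f(w/n) + o(n)}$ uniformly in $w \in [1,n]$, where $f(\ell)$ is
real-valued and continuous for $0 < \ell \le 1$. Then
\begin{equation} \label{expformula}
\lim_{n \rightarrow \infty} \frac 1 n \log_2 E[P_U] = \sup_{0 < \ell \le 1} g(\ell),
\end{equation}
where $g(\ell) \defeq f(\ell) + \ell \log_2 \epsilon + (1-\ell) \log_2 (1-\epsilon)$. \\
(Proof) Given in the Appendix. \hfill\qed
\end{theorem}

The Appendix also verifies the assumptions for the Bernoulli ensemble with
constant $k$, and shows that uniformity cannot be omitted.

\section{Variance of undetected error probability}

In Lemma \ref{parity}, the joint probability $q(\ve x, \ve y)$ was known, and we
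solved (\ref{key}) for $q(\ve x \oplus \ve y)$. Now that all probabilities for
single words are known, we solve it for $q(\ve x, \ve y)$.

\subsection{Covariance formula}

\begin{theorem}[Wadayama \cite{Wad07}] \label{covariance}
For the Bernoulli ensemble $\Ben_{m,n,k}$ and all $w_1, w_2 \in [1,n]$,
\begin{align}
&\Cov(A_{w_1}, A_{w_2})
= \left( \frac{1+z^{w_1}}{2} \right)^m \left( \frac{1+z^{w_2}}{2} \right)^m \nonumber \\
&\quad \times \sum_{v} \binom{n}{w_1} \binom{w_1}{v} \binom{n-w_1}{w_2-v} \nonumber \\
&\quad \times \left( \left( 1 + \frac{z^{w_1+w_2-2v} - z^{w_1+w_2}}
{(1+z^{w_1})(1+z^{w_2})} \right)^m - 1 \right), \label{covformula}
\end{align}
where $v$ runs from $\max\{0, w_1+w_2-n\}$ to $\min\{w_1,w_2\}$. \\
(Proof)
Let $\ve x$ and $\ve y$ have weights $w_1$ and $w_2$, with $v$ ones in common.
Choosing $\ve x$, then the common ones, then the other ones of $\ve y$, we find
\[
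N_v \defeq \binom{n}{w_1} \binom{w_1}{v} \binom{n-w_1}{w_2-v}
\]
such ordered pairs. The word $\ve x \oplus \ve y$ has weight $w_1+w_2-2v$, so by
Lemma \ref{exactlyone} a row accepts both $\ve x$ and $\ve y$ with probability
\begin{equation} \label{rv}
r_v \defeq \frac{q_{w_1} + q_{w_2} + q_{w_1+w_2-2v} - 1}{2}.
\end{equation}
As the rows are independent, $I[H \ve x^t = \ve 0]$ and $I[H \ve y^t = \ve 0]$
have covariance $r_v^m - (q_{w_1} q_{w_2})^m$. Summing over all pairs, we get
\begin{equation} \label{general}
\Cov(A_{w_1}, A_{w_2}) = \sum_v N_v \left( r_v^m - (q_{w_1} q_{w_2})^m \right).
\end{equation}
By Lemma \ref{parity},
\[
\frac{r_v}{q_{w_1} q_{w_2}}
= \frac{1 + z^{w_1} + z^{w_2} + z^{w_1+w_2-2v}}{(1+z^{w_1})(1+z^{w_2})},
\]
so factoring $(q_{w_1} q_{w_2})^m$ out of (\ref{general}) gives (\ref{covformula}).
\hfill\qed
\end{theorem}

\begin{remark}
Identity (\ref{key}) holds for every pair of words, whether their supports are
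overlapping, disjoint, nested or equal. This removes the regions, the partial
weights and the cases of \cite{Wad07}. Since the product of the means is
subtracted pair by pair, the Vandermonde identity used there is not needed
either.
\hfill\qed
\end{remark}

\begin{remark}
The shortest other derivation known to us is the two-word case of the character
method of \cite{MCB10}. One writes each indicator as
$(1 + (-1)^{\ve h \ve x^t})/2$, expands the product of two indicators, merges
products of characters, and factors the expectation of each character over the
coordinates. The pairs are then summed as above. The two derivations are
related: the expansion, rewritten in terms of events and averaged, is
(\ref{key}). Our proof obtains (\ref{key}) directly and uses it for the one-word
probability too, so a single identity takes the place of those four steps.
Against this route the saving is mainly in the ingredients required; the
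difference in length is small.
\hfill\qed
\end{remark}

\subsection{Variance formula}

The exact variance formulas of \cite[Corollaries 1 and 2]{Wad07} now follow.

\begin{corollary} \label{variance}
For $\Ben_{m,n,k}$, the variance of $P_U$ is
\begin{align}
\sigma^2 &= \sum_{w_1=1}^n \sum_{w_2=1}^n \Cov(A_{w_1}, A_{w_2}) \nonumber \\
&\quad \times \epsilon^{w_1+w_2} (1-\epsilon)^{2n-w_1-w_2}, \label{varformula}
\end{align}
with the covariances given by (\ref{covformula}). If $k = n/2$, then
\[
\sigma^2 = 2^{-m} (1 - 2^{-m})
\left( (\epsilon^2 + (1-\epsilon)^2)^n - (1-\epsilon)^{2n} \right).
\]
(Proof)
Equation (\ref{varformula}) is the bilinearity of covariance applied to
(\ref{pu}). If $k = n/2$, then $z = 0$, and a term of (\ref{covformula})
vanishes unless $w_1 = w_2 = v$. The only nonzero covariances are therefore
$\Cov(A_w, A_w) = 2^{-m} (1 - 2^{-m}) \binom{n}{w}$, and the binomial theorem
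evaluates (\ref{varformula}).
\hfill\qed
\end{corollary}

\subsection{Other ensembles with independent rows}

The value of $q_w$ entered the proof of Theorem \ref{covariance} only in its
last sentence. This gives the following extension.

\begin{corollary} \label{extension}
Suppose that the $m$ rows of $H$ are i.i.d., with a distribution invariant under
permutations of the $n$ coordinates. Then the covariance of the weight
distribution is given by (\ref{rv}) and (\ref{general}) with
\[
q_w = \left( E[A_w] \Big/ \binom{n}{w} \right)^{1/m}.
\]
(Proof)
By invariance, $q(\ve x)$ depends only on $w = w(\ve x)$; call it $q_w$. The
derivations of (\ref{mean}) and (\ref{general}) apply unchanged, and
(\ref{mean}) determines the nonnegative number $q_w$.
\hfill\qed
\end{corollary}

\begin{example}
Let the rows be drawn independently and uniformly from the words of weight $d$.
Corollary \ref{extension} applies with
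\[
q_w = \binom{n}{d}^{-1} \sum_{j \ \mathrm{even}} \binom{w}{j} \binom{n-w}{d-j}.
\]
For $m = 1$, $n = 3$ and $d = 2$, we have $q_0 = 1$ and $q_1 = q_2 = 1/3$.
Taking $w_1 = w_2 = 1$ gives $N_0 = 6$, $r_0 = 0$, $N_1 = 3$ and $r_1 = 1/3$.
Hence
\[
\Cov(A_1, A_1) = 6 \left( 0 - \frac 1 9 \right) + 3 \left( \frac 1 3 - \frac 1 9 \right) = 0.
\]
Indeed, each of the three possible codes has exactly one word of weight 1.
\hfill\qed
\end{example}

\section{Appendix}

\subsection{Proof of Theorem \ref{exponent}}

We follow the largest-term argument of \cite{Wad07}. By (\ref{pu}), $E[P_U]$ is
a sum of $n$ nonnegative terms, so it lies between its largest term and $n$
times that term. By uniformity,
\[
\frac 1 n \log_2 E[P_U] = \max_{w \in [1,n]} g(w/n) + o(1).
\]
The maximum is at most $\sup g$. For each $0 < \ell \le 1$ it is at least
$g(\lceil \ell n \rceil / n)$, which tends to $g(\ell)$ by continuity. This
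proves (\ref{expformula}).
\hfill\qed

\subsection{Assumptions of Theorem \ref{exponent}}

Fix $0 < R < 1$, put $m = \lfloor (1-R) n \rfloor$, and let $h_2$ be the binary
entropy function. For $\Ben_{m,n,k}$ with constant $k$, we have
$\log_2 \binom{n}{w} = n h_2(w/n) + O(\log n)$ uniformly in $w$, and
\[
|z^w - e^{-2kw/n}| \le w \, |z - e^{-2k/n}| \le 2k^2/n.
\]
By (\ref{mean}), the assumptions therefore hold with the growth rate found in
\cite{LS02},
\[
f(\ell) = h_2(\ell) + (1-R) \log_2 \frac{1 + e^{-2k\ell}}{2}.
\]

Convergence at each fixed $\ell$ would not suffice. Let the first column of $H$
be zero, and let the other entries be independent fair bits. Then
$E[A_w] = 2^{-m} \binom{n}{w}$ for $w \ge 2$, so the pointwise growth rate is
$h_2(\ell) - (1-R)$ for $0 < \ell \le 1$. The supremum in (\ref{expformula}) is
then $-(1-R)$, attained at $\ell = \epsilon$. However, $(1,0,\ldots,0)$ is always
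a codeword, so $P_U \ge \epsilon (1-\epsilon)^{n-1}$. Thus (\ref{expformula})
fails whenever $\log_2 (1-\epsilon) > -(1-R)$.

\begin{thebibliography}{99}

\bibitem{Gal63}
R. G. Gallager, {\em Low-Density Parity-Check Codes}. Cambridge, MA: MIT Press, 1963.

\bibitem{LS02}
S. Litsyn and V. Shevelev, ``On ensembles of low-density parity-check codes:
asymptotic distance distributions,'' {\em IEEE Trans. Inform. Theory}, vol. 48,
no. 4, 2002.

\bibitem{BB05}
O. Barak and D. Burshtein, ``Lower bounds on the spectrum and error rate of LDPC
code ensembles,'' in {\em Proc. IEEE Int. Symp. Inform. Theory}, 2005.

\bibitem{Rat06}
V. Rathi, ``On the asymptotic weight and stopping set distribution of regular
LDPC ensembles,'' {\em IEEE Trans. Inform. Theory}, vol. 52, no. 9, 2006.

\bibitem{Wad07}
T. Wadayama, ``On undetected error probability of binary matrix ensembles,''
arXiv:0705.3995, 2007.

\bibitem{Wad08}
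T. Wadayama, ``Asymptotic concentration behaviors of linear combinations of
weight distributions on random linear code ensemble,'' arXiv:0803.1025, 2008.

\bibitem{Yang11}
S. Yang, ``Second-order weight distributions,'' arXiv:1007.3108v3, 2011.

\bibitem{MCB10}
S. Mandr\`a, M. Cosentino Lagomarsino, and B. Bassetti, ``Typical rank of
coin-toss power-law random matrices over GF(2),'' arXiv:1011.1563, 2010.

\bibitem{BG19}
M. Boreale and D. Gorla, ``Approximate model counting, sparse XOR constraints
and minimum distance,'' arXiv:1907.05121, 2019.

\bibitem{MA20}
K. S. Meel and S. Akshay, ``Sparse hashing for scalable approximate model
counting: theory and practice,'' arXiv:2004.14692, 2020.

\end{thebibliography}

\end{document}
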